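# Duality in the comparison of experiments, and a characterization of the complementary channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order the quantum channels with input $M_d$, $d\ge2$, and finite-dimensional output by post-processing. We prove that every order-reversing involution of this set is the passage to the complementary channel, up to a unitary or antiunitary symmetry, and that these symmetries are its only order automorphisms. We also determine the isomorphisms of the convex order on centered probability measures in $\mathbb R^n$, $n\ge2$. In particular, Blackwell's order on experiments with a finite number $k\ge3$ of states has no automorphisms except relabelings of the states, and admits no duality.

## 1. Introduction

Artstein-Avidan and Milman [AM1] proved that the Legendre transform is, up to linear terms, the only order-reversing involution on lower semi-continuous convex functions. Böröczky and Schneider [BS] proved the corresponding statement for polarity. Convex functions also define an order on measures, and by Blackwell's theorem [Bl] this is the order that compares the information in statistical experiments. Its quantum version carries a well-known duality, which exchanges what a channel transmits with what it leaks to its environment. This duality is constructed from Hilbert spaces and tensor products. We show that the order alone determines it.

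A *channel* is a completely positive trace-preserving map $\Lambda:M_d\to M_n$ between complex matrix algebras. Here $d$ is fixed and $n$ is any positive integer. Write $\Lambda\le\Gamma$ if $\Lambda=\Theta\circ\Gamma$ for some channel $\Theta$; this is the quantum Blackwell order, see [Bu]. Identifying $\Lambda$ and $\Gamma$ when $\Lambda\le\Gamma\le\Lambda$ gives a partially ordered set $\mathrm{Ch}(d)$.

Each channel has the form $\Lambda(x)=\operatorname{tr}_2(WxW^*)$ for an isometry $W:\mathbb C^d\to\mathbb C^n\otimes\mathbb C^m$. Its *complement* [DS] is
$$\Lambda^c(x)=\operatorname{tr}_1(WxW^*).$$
This is a well-defined involution of $\mathrm{Ch}(d)$. It reverses the order, since the environment of $\Theta\circ\Gamma$ contains that of $\Gamma$; see [BO], [HM]. Put $\mathrm{Ad}_U(x)=UxU^*$ and $\bar\Lambda(x)=\Lambda(x^T)^T$.

**Theorem 1.** *Let $d\ge2$, and let $\mathcal T:\mathrm{Ch}(d)\to\mathrm{Ch}(d)$ be any map such that*

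1. *$\mathcal T\mathcal T\Lambda=\Lambda$,*
2. *$\Lambda\le\Gamma$ implies $\mathcal T\Lambda\ge\mathcal T\Gamma$.*

*Then there is a unitary matrix $U$ such that either $U^2=I$ and $\mathcal T\Lambda=(\Lambda\circ\mathrm{Ad}_U)^c$ for all $\Lambda$, or $U^T=\pm U$ and $\mathcal T\Lambda=(\bar\Lambda\circ\mathrm{Ad}_U)^c$ for all $\Lambda$. All these maps satisfy (1) and (2).*

Nothing is assumed about continuity, mixtures or output dimensions. Theorem 1 follows from a theorem of Wigner type for the bare order.

**Theorem 2.** *Let $d,d'\ge2$, and let $\mathcal F:\mathrm{Ch}(d)\to\mathrm{Ch}(d')$ be an order isomorphism. Then $d=d'$, and $\mathcal F$ is $\Lambda\mapsto\Lambda\circ\mathrm{Ad}_U$ or $\Lambda\mapsto\bar\Lambda\circ\mathrm{Ad}_U$ for a unitary $U$.*

The first half of the proof also settles the classical problem. Let $K\subset\mathbb R^n$ be a convex Borel set with $0$ in its interior. Let $\mathcal P(K)$ be the set of probability measures on $K$ with finite first moment and barycenter $0$. It carries the *convex order*: $\mu\le\nu$ if $\int\phi\,d\mu\le\int\phi\,d\nu$ for all convex $\phi:\mathbb R^n\to\mathbb R$.

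**Theorem 3.** *Let $K\subset\mathbb R^n$ and $K'\subset\mathbb R^{n'}$ be as above, with $n,n'\ge2$, and let $\mathcal F:\mathcal P(K)\to\mathcal P(K')$ be an order isomorphism. Then $n=n'$, and there are $B\in\mathrm{GL}_n$ and $w\in\mathbb R^n$ such that $1+\langle w,x\rangle>0$ on $K$, the map $\pi(x)=Bx/(1+\langle w,x\rangle)$ sends $K$ onto $K'$, and*
$$\mathcal F\mu=\pi_*\big((1+\langle w,\cdot\rangle)\,\mu\big).$$
*The same holds for the subsets of finitely supported measures. In particular, the automorphisms of $\mathcal P(\mathbb R^n)$ are the maps $\mu\mapsto B_*\mu$.*

To our knowledge these isomorphisms had not been determined. The nearest results concern the pointwise order of convex functions [AM1], [AFM], and the Löwner order of quantum effects [Mo], [Se]. From [AM1] we take the plan of finding a family of extremal elements and showing that it is transformed linearly.

Two features of that setting are missing here. First, one cannot use suprema, since already the Blackwell order with three states is not a lattice [BR]. Second, a channel is not determined by the extremal elements below it. Sections 2 and 3 deal with the first difficulty, and Section 4 with the second.

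## 2. First observation: The order recognizes tests

In both settings there are a finite-dimensional real vector space $V$, a convex cone $C\subset V$ with $C\cap(-C)=\{0\}$, and a point $e\in\operatorname{int}C$. The elements of $E=C\cap(e-C)$ are called *effects*.

For channels, $V$ consists of the Hermitian matrices in $M_d$, $C$ is the positive semidefinite cone, and $e=I$. With $\Lambda^*$ the adjoint for the trace pairing, put
$$Z(\Lambda)=\{\Lambda^*(F):0\le F\le I\}.$$
The support function of this set is $x\mapsto\operatorname{tr}\Lambda(x)_+$. Hence
$$Z(\Lambda)=Z(\Gamma)\iff\|\Lambda(x)\|_1=\|\Gamma(x)\|_1\ \text{ for all }x\in V.\tag{1}$$

For measures, $V=\mathbb R\times\mathbb R^n$, $C=\{(t,tx):t\ge0,\ x\in K\}$ and $e=(1,0)$. We use the lift zonoid [KM]
$$Z(\mu)=\Big\{\int g(x)\,(1,x)\,d\mu(x):0\le g\le1\Big\}.$$
Its support function is $(s,y)\mapsto\int(s+\langle y,x\rangle)_+\,d\mu$. This determines the one-dimensional marginals of $\mu$, so $Z(\mu)$ determines $\mu$. We shall also use Strassen's theorem [St]: $\nu\le\mu$ if and only if there are random vectors $Y\sim\nu$ and $X\sim\mu$ with $Y=\mathbb E[X\mid Y]$.

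In both settings the following properties hold.

**(Z1)** Each $Z(p)$ is a compact convex subset of $E$, contains $0$, and is invariant under $a\mapsto e-a$.

**(Z2)** If $c_1,\dots,c_r\in C$ have sum $e$, then $\sum[0,c_i]$ is a value of $Z$.

**(Z3)** For $a\in E$ there is an element $t_a$ with $Z(t_a)=[0,a]+[0,e-a]$, such that $t_a\le p$ if and only if $a\in Z(p)$.

For (Z2), take the channel $x\mapsto\operatorname{diag}(\operatorname{tr}c_ix)$, or the measure $\sum s_i\delta_{x_i}$ where $c_i=(s_i,s_ix_i)$. The case $(c_1,c_2)=(a,e-a)$ gives $t_a$. Then (Z3) follows from the definition of the order for channels, and from Jensen's inequality and the monotonicity of $Z$ for measures.

If $a\in\mathbb Re$, then $t_a$ is the least element. Otherwise we call $t_a$ a *test*. Two tests $t_a,t_b$ coincide exactly when $b\in\{a,e-a\}$.

We need some facts about channels. For positive definite matrices of trace one, let $S(\sigma\|\rho)=\operatorname{tr}\sigma(\log\sigma-\log\rho)$. Frenkel [Fr] proved that
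$$S(\sigma\|\rho)=\int_{\mathbb R}\frac{\operatorname{tr}\big((1-t)\sigma+t\rho\big)_-}{|t|(t-1)^2}\,dt.\tag{2}$$
Petz's theorem [Pe] associates with a channel $\Theta$ and such a $\sigma$ a channel $R$, with the property that $R\Theta\rho=\rho$ whenever $S(\Theta\rho\|\Theta\sigma)=S(\rho\|\sigma)$. Jenčová [Je] combined these results to show that a channel preserving the relevant trace norms can be reversed. In our notation,
$$\Gamma\le\Lambda\ \text{ and }\ Z(\Gamma)=Z(\Lambda)\quad\Longrightarrow\quad\Gamma=\Lambda\ \text{ in }\mathrm{Ch}(d).\tag{3}$$
To obtain this form, restrict the outputs to their supports and take $\sigma=\Lambda(I/d)$.

If $\mathcal A\cong\bigoplus M_{n_r}$ is a unital $*$-subalgebra of the output algebra, we denote by $\Lambda|\mathcal A$ the channel with block diagonal output whose adjoint on the blocks is $\Lambda^*|_{\mathcal A}$. Clearly $\Lambda|\mathcal A\le\Lambda$.

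Call a projection $P$ *tight* for $\Lambda$ if it is the only $F$ with $0\le F\le I$ and $\Lambda^*(F)=\Lambda^*(P)$. If $x\in V$ and $\Lambda(x)$ is invertible, then its positive spectral projection is tight, being the only maximizer of $\operatorname{tr}F\Lambda(x)$.

**Lemma 4.** *Let $P_1,\dots,P_r$ be tight for $\Lambda$, and let $\mathcal A$ be the unital algebra they generate. Then $\Lambda|\mathcal A$ is the least element of*
$$\{\Gamma\le\Lambda:\ \Lambda^*(P_i)\in Z(\Gamma)\text{ for all }i\}.$$

*Proof.* The channel $\Lambda|\mathcal A$ belongs to this set. Let $\Gamma$ be any member, so that $\Gamma^*=\Lambda^*\theta$ with $\theta$ unital and completely positive. Tightness gives matrices $0\le F_i\le I$ with $\theta(F_i)=P_i$. By the Schwarz inequality,
$$P_i=\theta(F_i)^2\le\theta(F_i^2)\le\theta(F_i)=P_i.$$
Thus the $F_i$ lie in the multiplicative domain of $\theta$ [Ch], and $\theta$ is a $*$-homomorphism from the unital algebra they generate onto $\mathcal A$.

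In finite dimensions such a homomorphism has a unital completely positive right inverse $\kappa$: invert it on the ideal complementary to its kernel, and add a state times the unit of the kernel. Hence $\Lambda^*|_{\mathcal A}=\Gamma^*\kappa$. $\square$

**Lemma 5.** *An element $p$ of $\mathrm{Ch}(d)$ or $\mathcal P(K)$ is a test if and only if $\{q:q<p\}$ is nonempty and upward directed. The same holds among the finitely supported measures.*

*Proof.* The least element has neither property, so we exclude it.

*Channels.* The channels below a test $t_a$ are
$$x\mapsto\operatorname{tr}(ax)\rho_0+\operatorname{tr}((I-a)x)\rho_1,$$
where $\rho_0,\rho_1$ are states. Since $a$ and $I-a$ are linearly independent, such a channel is above $t_a$ exactly when $\operatorname{tr}\rho_0\rho_1=0$. Given two non-orthogonal pairs, their tensor product is non-orthogonal and gives a common upper bound strictly below $t_a$.

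Now suppose that $\Lambda$ is not a test. We may assume $\Lambda(I)>0$. Let $\mathcal A$ be the algebra generated by the positive spectral projections of all invertible $\Lambda(x)$, $x\in V$ (compare [LW]). These $x$ are dense, so $Z(\Lambda|\mathcal A)=Z(\Lambda)$, and (3) gives $\Lambda|\mathcal A=\Lambda$. Finitely many of the projections, say $P_1,\dots,P_r$, generate $\mathcal A$. The elements $t_{\Lambda^*(P_i)}$ are strictly below $\Lambda$, and by Lemma 4 they have no common upper bound strictly below $\Lambda$.

*Measures.* A test is the law of a random vector $X$ with two values. The measures below it are the laws of $\mathbb E[X\mid Y]$, where $Y$ is any signal. Such a law equals that of $X$ exactly when the two conditional laws of $Y$ are mutually singular. Two non-singular signals, observed independently given $X$, form a non-singular signal. This proves directedness.

For the converse we use the following remark. Let $f$ be affine, $\mu\{f=0\}=0$, $\nu\le\mu$ and $\int f_+\,d\nu=\int f_+\,d\mu$. In a martingale coupling $(Y,X)$ of $\nu$ and $\mu$, equality in Jensen's inequality forces $f(Y)$ and $f(X)$ to have the same strict sign almost surely. So $\nu\{f=0\}=0$, and the restrictions of $\nu$ and $\mu$ to each side of the hyperplane are in convex order.

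If the support of $\mu$ has at least four points, choose such an $f$ with at least two of them on each side. Let $\mu_\pm<\mu$ be obtained by collapsing the part of $\mu$ on $\{\pm f>0\}$ to its barycenter. Suppose that $\mu_+,\mu_-\le\nu\le\mu$. The remark, applied to each of these inequalities, shows that $\nu=\mu$ on both sides.

If the support has three points, let $x_1,x_2$ be two vertices of its convex hull. Obtain $\mu_i<\mu$ by merging the two atoms other than $x_i$. If $\mu_1,\mu_2\le\nu\le\mu$, the remark shows that $Y$ determines both events $\{X=x_i\}$. Hence $Y=X$ and $\nu=\mu$.

All these constructions preserve finite support. $\square$

Every order isomorphism in Theorems 2 and 3 therefore maps tests onto tests.

## 3. Second observation: Tests are transformed linearly

**Theorem 6.** *Consider two partially ordered sets satisfying (Z1)–(Z3), over $(V,C,e)$ and $(V',C',e')$, both of finite dimension at least $3$. Let $\mathcal F$ be an order isomorphism between them which maps tests onto tests. Then there is a unique linear isomorphism $L:V\to V'$ such that $Le=e'$ and $Z(\mathcal Fp)=LZ(p)$ for all $p$. It satisfies $LC=C'$.*

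*Proof.* Apply the change of coordinates $a\mapsto2a-e$. Then $E$ becomes a symmetric convex set $X$, with $0\in\operatorname{int}X$ and $X\cap\mathbb Re=[-e,e]$. The sets $Z(p)$ become symmetric compact convex sets containing $\pm e$, which we call *bodies*. The body of a test is a parallelogram
$$\Pi(c)=\operatorname{conv}\{\pm e,\pm c\},\qquad c\in X\setminus\mathbb Re.$$
The bodies $\sum[-c_i,c_i]$ given by (Z2) are called *zonotopes*. They are closed under Minkowski convex combinations, and some of them have interior points.

The map $\mathcal F$ induces a bijection
$$\varphi:(X\setminus\mathbb Re)/\pm\ \longrightarrow\ (X'\setminus\mathbb Re')/\pm.$$
If $Z$ and $Z'$ are the bodies of $p$ and $\mathcal Fp$, then $c\in Z$ if and only if $\varphi(c)\in Z'$. Put $\Omega=\operatorname{int}X\setminus\mathbb Re$.

**Step One.** *The map $\varphi$ preserves $\Omega$ and the interiors of bodies.*

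Write $c\ll c_1$ if $c$ lies in the relative interior of $\Pi(c_1)$. In a half-plane bounded by $\mathbb Re$, a point $c$ is determined by the two base angles of the triangle $(-e,e,c)$. The order of tests is the product order of these angles. Hence $c\ll c_1$ exactly when the set of tests above $c$ and below $c_1$ is not totally ordered. So $\varphi$ preserves $\ll$ in both directions.

A point $c$ lies in $\Omega$ exactly when $c\ll c_1$ for some $c_1$. A body has interior points exactly when it meets $\Pi(c)\setminus\mathbb Re$ for every $c$. For such a body $Z$, a point $c\notin\mathbb Re$ is interior exactly when $c\ll c_1$ for some $c_1\in Z$. All three conditions are preserved.

**Step Two.** *The map $\varphi:\Omega/\pm\to\Omega'/\pm$ is a homeomorphism.*

Fix a zonotope $Z_0\subset V'$ with interior points. For $q\in\Omega'$ and small $\varepsilon>0$, the zonotope
$$Z_\varepsilon(q)=(1-\varepsilon)\,\Pi\big(q/(1-\varepsilon)\big)+\varepsilon Z_0$$
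contains $q$ in its interior, and it tends to $\Pi(q)$ as $\varepsilon\to0$.

Let $c_k\to c$ in $\Omega$, and let $c_k',c'$ represent their images. By Step One, each $Z_\varepsilon(c')$ contains $c_k'$ for large $k$. So $(c_k')$ is bounded, and any limit point $q$ lies in $\Pi(c')$. Since bodies are closed, a body which omits $c'$ also omits $c_k'$ for large $k$.

Suppose that $q\notin\mathbb Re'$ and $q\ne\pm c'$. Then $q\in\Omega'$ and $c'\notin\Pi(q)$. For small $\varepsilon$ the body $Z_\varepsilon(q)$ is a neighborhood of $q$ omitting $c'$, a contradiction.

Suppose that $q\in[-e',e']$. Fix one of the polytopes $Y=Z_\varepsilon(c')$. For small $\delta$, the zonotope $(1-\delta)[-e',e']+\delta Y$ omits $c'$. It contains $q+\delta(Y-q)$, which is a neighborhood of $q$ in $Y$. This is again a contradiction.

Thus $q=\pm c'$, and $\varphi$ is continuous. The same argument applies to $\varphi^{-1}$. Locally, $\varphi$ lifts to homeomorphisms $c\mapsto c'$ between open subsets of $V$ and $V'$. In particular, $\dim V=\dim V'$.

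**Step Three.** *Let $c\in\Omega$ and $f\in V^*$ satisfy $f(c)>|f(e)|$. Then there are neighborhoods $O$ of $c$ and $N$ of $f$ such that, for all $(c_1,g)\in O\times N$, some body $Z(c_1,g)$ satisfies*
$$O\cap\{g\le g(c_1)\}\ \subset\ Z(c_1,g)\ \subset\ \{g\le g(c_1)\}.$$

The vectors $a=(e+c)/2$ and $b=(e-c)/2$ lie in $\operatorname{int}C$, and $f(a)>0>f(b)$. So $\ker f$ meets $\operatorname{int}C$, and has a basis $(w_i)$ in $\operatorname{int}C$. Put $w=\frac12\sum w_i$, and scale the basis so that $a-w$ and $b-w$ lie in $\operatorname{int}C$.

The vectors $a-w$, $b-w$ and the $w_i$ have sum $e$. On their zonotope the maximum of $f$ is $f(c)$. This zonotope contains the parallelepiped
$$c-[0,\,2(a-w)]+\sum[-w_i,w_i],$$
which has a facet in $\{f=f(c)\}$ centered at $c$. The construction can be made continuously in $(c_1,g)$ near $(c,f)$, and this gives the assertion.

**Step Four.** *The local lifts map segments onto segments.*

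Let $c\in\Omega$ and $v\notin\operatorname{span}\{c,e\}$. Choose $f$ with $f(v)=f(e)=0$ and $f(c)=1$. Let $Z=Z(c,f)$, and let $Z'$ be the corresponding body. By Step One, $c'$ is a boundary point of $Z'$. Choose $f'\ne0$ attaining its maximum over $Z'$ at $c'$.

The points of $\Pi(c)\setminus\{c\}$ near $c$ are interior to $Z$. By Steps One and Two, the points of $\Pi(c')\setminus\{c'\}$ near $c'$ are interior to $Z'$. Therefore $f'(c')>|f'(e')|$, and Step Three applies to $(c',f')$.

Put $y=c-sv$ and $z=c+tv$, with $s,t>0$ small. Every body containing $y$ and $z$ contains $c$. Hence every body containing $y'$ and $z'$ contains $c'$. For $g$ near $f'$, apply this to $Z(c_1,g)$, where $c_1$ is whichever of $y',z'$ has the larger value of $g$. We obtain
$$h(g):=\max\{g(y'-c'),\,g(z'-c')\}\ge0\qquad\text{for $g$ near $f'$}.$$
Since $y,z\in Z$, we have $h(f')\le0$. The convex function $h$ thus has a local minimum with value $0$, and so $h\ge0$ everywhere. This means that $c'\in[y',z']$.

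It follows that the image of a segment not coplanar with $\mathbb Re$ is locally straight. Being a continuous injective curve, it is a segment. The remaining segments are limits of these, because $\dim V\ge3$.

**Step Five.** We use the local form of the fundamental theorem of projective geometry [Sh], [AFM]: a homeomorphism of a convex open subset of $\mathbb R^m$, $m\ge2$, onto an open subset of $\mathbb R^m$, which maps segments onto segments, is the restriction of a projective transformation.

All local lifts on convex open sets are therefore projective, and overlapping lifts agree up to sign. Since $\Omega$ is connected, a single projective transformation $L$ lifts $\varphi$ on all of $\Omega$.

We have $L(-c)=\pm L(c)$, and injectivity forces the minus sign. The denominator of $L$ does not vanish on $\Omega$, so it does not vanish at $0$. An odd projective transformation with this property is linear.

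Now $L\Omega=\Omega'$, so $L$ maps $\operatorname{int}X$ onto $\operatorname{int}X'$, and $(-e,e)$ onto $(-e',e')$. Choose the sign of $L$ so that $Le=e'$. Any body other than $[-e,e]$ is the closure of its intersection with $\Omega$. Hence $L$ maps every body onto the corresponding one.

Since $Le=e'$, the same holds in the original coordinates. The sets $Z(p)$ cover $E$, and $E$ generates $C$, so $LC=C'$. Finally, two linear maps inducing $\varphi$ agree up to sign, and the sign is fixed by $Le=e'$. $\square$

*Proof of Theorem 3.* By Lemma 5, Theorem 6 applies. As $Le=e'$, we can write
$$L(t,x)=(t+\langle w,x\rangle,\,Bx).$$
The equality $LC=C'$ says that $1+\langle w,x\rangle>0$ on $K$ and that $\pi(K)=K'$. The measure displayed in the theorem has lift zonoid $LZ(\mu)$, and so it equals $\mathcal F\mu$. If $K=\mathbb R^n$, positivity forces $w=0$. $\square$

## 4. Pairs of projections, and a proof of Theorem 1

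The last argument is not available for channels. Let $\Lambda(x)=\varepsilon x+(1-\varepsilon)\operatorname{tr}(x)I/d$, with $\varepsilon>0$ small. Then $x\mapsto\Lambda(x)^T$ is a channel with the same set $Z$. It is not below $\Lambda$, since $\Lambda$ is invertible and transposition is not completely positive. We must show that an automorphism cannot exploit ambiguities of this kind.

**Theorem 7.** *Let $d\ge2$. An order automorphism $\mathcal F$ of $\mathrm{Ch}(d)$ with $Z(\mathcal F\Lambda)=Z(\Lambda)$ for all $\Lambda$ is the identity.*

We begin with a case in which $Z$ does suffice. Call a completely positive map $A:M_d\to M_2$ *oriented* if it is onto and $x\mapsto A(x)^T$ is not completely positive. This is an open condition among completely positive maps, and it implies $A(I)>0$.

**Lemma 8.** *Let $A$ be oriented, and let $\ell\ne0$ be a positive functional on $M_d$. Let $B_r:M_d\to M_{n_r}$, $n_r\le2$, be finitely many completely positive maps with $B_r(I)>0$. Suppose that*
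$$\sum_r\|B_r(x)\|_1=\|A(x)\|_1+|\ell(x)|\qquad(x\in V).\tag{4}$$
*Then, after unitary changes of basis, each $B_r$ is either $c_rA$ with $c_r>0$, or $\ell(\cdot)\sigma_r$ with $\sigma_r>0$. Moreover, $\sum c_r=1$.*

*Proof.* Expand $2A(x)$ in the basis consisting of $I$ and the Pauli matrices, with coefficients $\tau(x)\in\mathbb R$ and $\beta(x)\in\mathbb R^3$. Put $q=|\beta|^2$. The eigenvalues of $A(x)$ are $(\tau\pm\sqrt q)/2$. The quadratic forms $q$ and $4\det A=\tau^2-q$ have ranks $3$ and $4$, and so are irreducible. We use the same notation, with index $r$, for the blocks of size two.

Let $R$ be the set of $r$ for which $\det B_r=\gamma_r\det A$ with a constant $\gamma_r$. Evaluation at $I$ gives $\gamma_r>0$. For $r\in R$, the map $B_r$ is onto $M_2$ and has the same kernel as $A$. By connectedness, it is positive definite on $\{x:A(x)>0\}$.

Choose $x_0$ such that $A(x_0)$ is positive of rank one, $\ell(x_0)\ne0$, and $\det B_r(x_0)\ne0$ for all $r\notin R$. This is possible because none of these polynomials is divisible by $\det A$.

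The trace norm is real analytic near an invertible Hermitian matrix. So (4) shows that
$$(\sqrt q-\tau)_+-\sum_{r\in R}(\sqrt{q_r}-\tau_r)_+$$
is analytic near $x_0$. It vanishes where $\det A>0$, and hence on a whole neighborhood of $x_0$. Looking at the side $\det A<0$, we find that $\sqrt q-\sum_R\sqrt{q_r}$ is linear on an open set.

Square roots of pairwise non-proportional irreducible polynomials are, together with $1$, linearly independent over the rational functions. Therefore $q_r=c_r^2q$ for $r\in R$, with $c_r>0$ and $\sum_Rc_r=1$. Next,
$$\tau_r^2-\gamma_r\tau^2=(c_r^2-\gamma_r)\,q.$$
The left side has rank at most $2$. So $\gamma_r=c_r^2$, and evaluation at $I$ gives $\tau_r=c_r\tau$.

Also $\beta_r=c_rO_r\beta$ for some $O_r\in O(3)$. If $\det O_r=-1$, then $B_r$ is unitarily equivalent to $c_rA(\cdot)^T$, which is not completely positive. Hence $\det O_r=1$, and $B_r$ is unitarily equivalent to $c_rA$.

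Equation (4) now reads $\sum_{r\notin R}\|B_r(x)\|_1=|\ell(x)|$. The remaining blocks therefore vanish on $\ker\ell$. $\square$

*Proof of Theorem 7.* We construct many channels fixed by $\mathcal F$, and then approximate all others by them.

**Step One.** *Generic channels.* Consider the following conditions on a trace-preserving complex linear map $\Lambda:M_d\to M_n$.

(a) The polynomial $\det(tI-\Lambda(x))$ is irreducible.

(b) The matrices $\Lambda(x)^k$, with $x\in M_d$ and $k\ge0$, span $M_n$.

(c) For some $x,y$ with $\Lambda(y)$ invertible, the matrices $\Lambda(x)^k\Lambda(y)^{-k}$, $k\ge0$, span $M_n$.

Each condition is Zariski open. We check that each can be satisfied. Adding to $\Lambda$ a linear functional times $I$ does not affect (a) or (b), so for these two we may ignore the trace. Let $D=\operatorname{diag}(d_1,\dots,d_n)$ have distinct entries.

For (a), let the range be spanned by $D$ and the cyclic shift. The polynomial is then $\prod(t-\alpha d_i)-\beta^n$, which is irreducible by Eisenstein's criterion.

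For (b), let the range contain $D$, the upper shift $N$, and $N^T$. This is possible as $d^2\ge3$. For a polynomial $p$, the coefficient of $\varepsilon^j$ in $p(D+\varepsilon N)$ is supported on the $j$-th superdiagonal. Its entries are the divided differences $p[d_i,\dots,d_{i+j}]$, which can be prescribed arbitrarily. This gives all upper triangular matrices, and $N^T$ gives the lower ones.

For (c), let $\Lambda(x)$ and $\Lambda(y)$ be positive definite states, with eigenvalues $\lambda_i$ and $\mu_j$. Choose them so that the $n^2$ ratios $\lambda_i/\mu_j$ are distinct, and no eigenvector of one is orthogonal to an eigenvector of the other. A Vandermonde determinant then gives (c).

Consequently, the channels which satisfy (a)–(c) and have positive definite Choi matrix are dense among all channels $M_d\to M_n$. We call them *generic*.

Let $\Lambda$ be generic, and let $O\subset V$ be a nonempty open set on which the largest eigenvalue $\lambda(x)$ of $\Lambda(x)$ is simple. We claim that its eigenprojections $P_x$, $x\in O$, span $M_n$.

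Suppose that $\operatorname{tr}bP_x=0$ on $O$. The polynomial $\operatorname{tr}\big(b\operatorname{adj}(tI-\Lambda(x))\big)$ has degree less than $n$ in $t$, and vanishes at $t=\lambda(x)$ for $x\in O$. If it were nonzero, its resultant with the polynomial in (a) would vanish identically, contrary to irreducibility. So $\operatorname{tr}b(tI-\Lambda(x))^{-1}=0$ identically, and (b) gives $b=0$.

**Step Two.** *Generic upper bounds.* Let $\Lambda_0:M_d\to M_k$ be a channel with positive definite Choi matrix. Let $0<s<1$ and $n=k+d$, and put
$$\Lambda_s(x)=(1-s)\Lambda_0(x)\oplus sx\in M_n.$$
We show that every generic channel $\Lambda$ close enough to $\Lambda_s$ has the following properties.

(i) $\Lambda\ge\Lambda_0$.

(ii) There are $x_1,\dots,x_{n^2}\in V$ such that each $\Lambda(x_i)$ is invertible, and its positive spectral projection $P_i$ has rank one. The $P_i$ form a basis of $M_n$.

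(iii) For $i\ne j$ we have $P_iP_j\ne0$, and the compression of $\Lambda$ to $\operatorname{ran}P_i+\operatorname{ran}P_j$ is oriented.

For (i), let $\Lambda_{11},\Lambda_{22}$ be the diagonal blocks of $\Lambda$, and set
$$\Theta=(\Lambda_0-\Lambda_{11})\circ\Lambda_{22}^{-1}.$$
This map preserves traces and adjoints, and it is close to $\Lambda_0$. Its Choi matrix is therefore positive definite, so it is a channel. The identity $\Lambda_0=\Lambda_{11}+\Theta\Lambda_{22}$ proves (i).

For (ii) and (iii), take unit vectors $u_1,\dots,u_{n^2}\in\mathbb C^d$, no two parallel or orthogonal. Put $x_i=(1+\eta)u_iu_i^*-I$. The map $\Lambda_0$ sends nonzero positive matrices to positive definite ones, and $d\ge2$. Hence $\Lambda_0(x_i)<0$ for small $\eta>0$.

Thus $\Lambda_s(x_i)$ is invertible, with positive eigenspace spanned by $0\oplus u_i$. The compressions in (iii) have the form $x\mapsto sW^*xW$ for isometries $W:\mathbb C^2\to\mathbb C^d$, and these are oriented. All these properties persist under small changes of the channel and of the $x_i$. Once a generic $\Lambda$ is chosen, Step One allows us to perturb the $x_i$ successively so that the $P_i$ are linearly independent.

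In the next two steps we fix such a $\Lambda$ and prove that $\mathcal F\Lambda=\Lambda$.

**Step Three.** *Products of two projections.* Represent $\mathcal F\Lambda$ by a channel $\Gamma:M_d\to M_m$ with $\Gamma(I)>0$. Let $Q_i$ and $R_i$ be the projections onto the positive spectral subspace and the kernel of $\Gamma(x_i)$.

The face of $Z(\Gamma)=Z(\Lambda)$ exposed by $x_i$ is the single point $\Lambda^*(P_i)$. It contains both $\Gamma^*(Q_i)$ and $\Gamma^*(Q_i+R_i)$. So $\operatorname{tr}R_i\Gamma(I)=0$, which gives $R_i=0$. Thus $Q_i$ is tight, and $\Gamma^*(Q_i)=\Lambda^*(P_i)$.

Fix $i\ne j$. Let $\mathcal A$ and $\mathcal B$ be the unital algebras generated by $P_i,P_j$ and by $Q_i,Q_j$. Since $\mathcal F$ preserves both the order and $Z$, Lemma 4 gives
$$\mathcal F(\Lambda|\mathcal A)=\Gamma|\mathcal B.$$
In particular, these two channels have the same set $Z$.

By (iii), $\mathcal A\cong M_2\oplus\mathbb C$ and $\Lambda|\mathcal A=A\oplus\ell$ with $A$ oriented. By (ii), $\ell(x_i)$ and $\ell(x_j)$ are negative. An algebra generated by two projections is a sum of blocks of size at most two [Ha]. So, by (1), Lemma 8 describes $\Gamma|\mathcal B$.

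Since $Q_i$ maximizes $\operatorname{tr}F\Gamma(x_i)$ among the effects $F$ of $\mathcal B$, it equals $P_i$ in each block $c_rA$, and $0$ in the other blocks. The same holds for $Q_j$. Therefore
$$\Gamma^*(Q_iQ_j)=\sum c_rA^*(P_iP_j)=\Lambda^*(P_iP_j).$$

Define a linear map $J:M_n\to M_m$ by $JP_i=Q_i$. It preserves adjoints, and
$$\Gamma^*(Ja)=\Lambda^*(a),\qquad\Gamma^*(Ja\,Jb)=\Lambda^*(ab)\qquad(a,b\in M_n).\tag{5}$$

**Step Four.** *The map $J$ is a homomorphism.* We adapt Petz's resolvent argument [Pe]. We do not know that $J$ is positive, but (5) takes the place of positivity.

Let $x,y$ be positive definite states. Put $\rho=\Lambda(x)$ and $\sigma=\Lambda(y)$. Give $M_n$ the scalar product $\langle a,b\rangle=\operatorname{tr}\sigma a^*b$, and let $\Delta a=\rho a\sigma^{-1}$. Then $\langle a,\Delta b\rangle=\operatorname{tr}\rho ba^*$, so $\Delta$ is positive definite, and
$$S(\sigma\|\rho)=-\langle I,(\log\Delta)I\rangle=\int_0^\infty\Big(\langle I,(t+\Delta)^{-1}I\rangle-\frac1{t+1}\Big)\,dt.$$

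Use primes for the corresponding objects built from $\Gamma$. By (5),
$$\langle Ja,I\rangle'=\langle a,I\rangle,\qquad\langle Ja,Jb\rangle'=\langle a,b\rangle,\qquad\langle Ja,\Delta'Jb\rangle'=\langle a,\Delta b\rangle.$$
For $a_t=(t+\Delta)^{-1}I$ and $a_t'=(t+\Delta')^{-1}I$, these identities give
$$\big\langle Ja_t-a_t',\,(t+\Delta')(Ja_t-a_t')\big\rangle'=\langle I,a_t'\rangle'-\langle I,a_t\rangle.$$
The left side is nonnegative. The integral of the right side over $t>0$ is $S(\sigma'\|\rho')-S(\sigma\|\rho)$, which vanishes by (1) and (2). Hence $Ja_t=a_t'$ for all $t>0$. Expanding at $t=\infty$, we get
$$J(\rho^k\sigma^{-k})=\rho'^{\,k}\sigma'^{\,-k}\qquad(k\ge0).\tag{6}$$

By (c), the matrices $\rho^k\sigma^{-k}$ span $M_n$ for a dense set of pairs of states $(x,y)$. For these pairs (6) implies
$$J(\rho a\sigma^{-1})=\rho'\,(Ja)\,\sigma'^{-1}\qquad(a\in M_n).$$
By continuity this holds for all pairs, including those with $x=y$. Using both $(x,y)$ and $(y,y)$, we obtain
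$$J(\rho^k\sigma^{-k}a)=\rho'^{\,k}\,J(\sigma^{-k}a\sigma^k)\,\sigma'^{\,-k}=\rho'^{\,k}\sigma'^{\,-k}Ja=J(\rho^k\sigma^{-k})\,Ja.$$
Taking a spanning pair, we conclude that $J$ is multiplicative. It is unital by (6).

Thus $J$ is unital and completely positive, and $\Lambda^*=\Gamma^*J$ says that $\Lambda\le\mathcal F\Lambda$. The same argument applies to $\mathcal F^{-1}$, so $\mathcal F\Lambda=\Lambda$.

**Step Five.** *Passing to the limit.* For fixed output dimensions the order relation is closed, since the set of channels between two given matrix algebras is compact.

By (i), we have $\mathcal F\Lambda_0\le\mathcal F\Lambda=\Lambda$. Let $\Lambda\to\Lambda_s$, and then $s\to0$. This gives $\mathcal F\Lambda_0\le\Lambda_0\oplus0$, and the last channel is equivalent to $\Lambda_0$. Arguing in the same way with $\mathcal F^{-1}$, we see that $\mathcal F$ fixes every channel with positive definite Choi matrix.

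Finally, any channel $\Gamma:M_d\to M_k$ is the limit of the channels
$$\Gamma_\varepsilon=(1-\varepsilon)\Gamma+\varepsilon\operatorname{tr}(\cdot)I/k\ \le\ \Gamma,$$
which have positive definite Choi matrix. So $\Gamma_\varepsilon=\mathcal F\Gamma_\varepsilon\le\mathcal F\Gamma$, and in the limit $\Gamma\le\mathcal F\Gamma$. The same inequality for $\mathcal F^{-1}$ completes the proof. $\square$

*Proof of Theorem 2.* Lemma 5 and Theorem 6 give a unital linear order isomorphism $L$ between the spaces of Hermitian matrices, so $d=d'$. By Kadison's theorem [Ka], such a map is $a\mapsto U^*aU$ or $a\mapsto U^*a^TU$, with $U$ unitary. These maps are induced by the automorphisms $\Lambda\mapsto\Lambda\circ\mathrm{Ad}_U$ and $\Lambda\mapsto\bar\Lambda\circ\mathrm{Ad}_U$. Compose $\mathcal F$ with the inverse of the appropriate one, and apply Theorem 7. $\square$

*Proof of Theorem 1.* The map $\mathcal F\Lambda=(\mathcal T\Lambda)^c$ is an order automorphism, and so has one of the forms in Theorem 2. Both forms commute with the complement. Hence $\mathcal T$ is an involution exactly when $\mathcal F$ is.

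The square of $\mathcal F$ is precomposition with $\mathrm{Ad}_{U^2}$ in the first case, and with $\mathrm{Ad}_{\bar UU}$ in the second. By the uniqueness in Theorem 6, it is the identity exactly when $U^2$, respectively $\bar UU$, is scalar. In the first case we multiply $U$ by a phase to get $U^2=I$. In the second case the condition is equivalent to $U^T=\pm U$. $\square$

## 5. Two consequences and a remark

An experiment with $k$ states is determined, up to equivalence, by the law of its posterior under the uniform prior. By [Bl], this identifies Blackwell's order with $\mathcal P(K)$, where $K$ is the centered simplex. Here $C\cong\mathbb R_+^k$ and $e=(1,\dots,1)$, so the map $L$ is a permutation of coordinates. Thus, for $k\ge3$, the automorphisms of Blackwell's order are exactly the $k!$ relabelings of the states.

If the number of outcomes is finite, the dimension may be infinite. Let $(V,C,e)$ be an Archimedean order unit space. A *finite measurement* is a finite family $(c_i)$ in $C$ with sum $e$. Write $(c_i)\le(c_j')$ if $c_i=\sum_jp_{ij}c_j'$, with $p_{ij}\ge0$ and $\sum_ip_{ij}=1$. As before, we identify equivalent measurements.

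**Corollary 9.** *For Archimedean order unit spaces of dimension at least $3$, possibly infinite, every order isomorphism between the sets of finite measurements is induced by a unital linear order isomorphism of the spaces.*

*Proof.* Let $V_m$ be the span of the effects of $m$. We claim that $V_m\subset V_{m'}$ if and only if every nontrivial element below $m$ has a nontrivial common lower bound with $m'$. Here nontrivial means different from the least element.

Suppose the inclusion holds, and let $a\notin\mathbb Re$ be an effect of an element below $m$. For small $\varepsilon>0$, the test given by $e/2+\varepsilon(a-e/2)$ is a common lower bound. Conversely, if $a\notin\mathbb Re$ is an effect of $m$, then any nontrivial measurement below $t_a$ has span $\operatorname{span}\{a,e\}$. If one of them is below $m'$, then $a\in V_{m'}$.

Every finite-dimensional subspace $W\ni e$ is some $V_m$. The order isomorphism therefore induces an isomorphism between the lattices of these subspaces, and this preserves dimension.

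The cone $C\cap W$ has a compact base through $e$. The measurements with effects in $W$ correspond to the finitely supported probability measures on this base with barycenter $e$, in the convex order. For $\dim W\ge3$, the proof of Theorem 3 gives a linear map on $W$ inducing the isomorphism. These maps are compatible, by the uniqueness in Theorem 6. $\square$

This covers experiments with finitely many signals on any set of at least three states. It also covers quantum measurements with finitely many outcomes on any complex Hilbert space of dimension at least two.

The second consequence of our description of tests is that Theorem 1 has no classical counterpart in these dimensions.

**Proposition 10.** *If $K\subset\mathbb R^n$ is as in Theorem 3, with $n\ge2$, then there is no bijection of $\mathcal P(K)$ which reverses the order in both directions.*

*Proof.* Such a bijection would give a greatest element $\mu$. Then $E=Z(\mu)$ is compact. As $C$ coincides with $E$ near $0$, the cone $C$ is closed, and so $K$ is compact.

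Any measure carried by finitely many extreme points of $K$ is maximal, and hence equals $\mu$. If $K$ had $n+2$ extreme points, some such measure would charge all of them. Changing its weights along an affine dependence would give a second one. So $K$ is a simplex, and $\mu$ is the law of a random vertex $X$.

Every $\nu<\mu$ is the law of $\mathbb E[X\mid Y]$ for a signal $Y$ whose conditional laws at some pair of vertices are not mutually singular. In any infinite family of such measures, two share the same pair. Observing their signals independently gives a common upper bound different from $\mu$.

The reversed property fails. There are infinitely many lines through $0$, and tests carried by distinct lines have no common lower bound except $\delta_0$. $\square$

**Remark 11.** With two states the picture changes, and the Legendre transform appears. Such an experiment is described by the half of $Z$ above the diagonal of the unit square. This can be any closed convex subset of the triangle that contains the diagonal, and Blackwell's order is inclusion [Bl].

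A projective transformation turns these sets into the epigraphs of the lower semi-continuous convex functions $\phi:[0,\infty)\to[0,\infty]$ with $\phi(0)=0$; compare [AM2]. On this class,
$$\phi^*(y)=\sup_{x\ge0}\,(xy-\phi(x))$$
is an order-reversing involution. The maps $\phi\mapsto\alpha\phi(\beta\,\cdot)$, with $\alpha,\beta>0$, form a two-parameter group of automorphisms. So the assumption $n\ge2$ is needed in both Theorem 3 and Proposition 10.

## 6. Discussion

The notion of duality proposed in [AM1] separates three theories of comparison. Classical experiments with two states have a duality, given by the Legendre transform. Classical experiments with a larger finite number of states have none. Quantum channels have one in every finite input dimension $d\ge2$, and it is unique up to unitary and antiunitary symmetries.

Finite output dimension was used in Lemmas 4, 5 and 8 and in the proof of Theorem 7. We make no claim for channels with infinite-dimensional outputs.

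It also matters that the input is a full matrix algebra. For a commutative input algebra, transposition of the output is an order automorphism which fixes every set $Z$. In our setting it is excluded by the summand $sx$ of $\Lambda_s$, which makes the compressions oriented. We leave open the description of the automorphisms for a general finite-dimensional input algebra.

## References

[AFM] S. Artstein-Avidan, D. Florentin and V. Milman, Order isomorphisms on convex functions in windows, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2050, Springer, 2012, 61–122.

[AM1] S. Artstein-Avidan and V. Milman, The concept of duality in convex analysis, and the characterization of the Legendre transform, *Ann. of Math.* 169 (2009), 661–674.

[AM2] S. Artstein-Avidan and V. Milman, Hidden structures in the class of convex functions and a new duality transform, *J. Eur. Math. Soc.* 13 (2011), 975–1004.

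[BO] C. Bény and O. Oreshkov, General conditions for approximate quantum error correction and near-optimal recovery channels, *Phys. Rev. Lett.* 104 (2010), 120501.

[BR] N. Bertschinger and J. Rauh, The Blackwell relation defines no lattice, *Proc. IEEE Int. Symp. Inform. Theory*, 2014.

[Bl] D. Blackwell, Equivalent comparisons of experiments, *Ann. Math. Statist.* 24 (1953), 265–272.

[BS] K. Böröczky and R. Schneider, A characterization of the duality mapping for convex bodies, *Geom. Funct. Anal.* 18 (2008), 657–667.

[Bu] F. Buscemi, Comparison of quantum statistical models: equivalent conditions for sufficiency, *Comm. Math. Phys.* 310 (2012), 625–647.

[Ch] M.-D. Choi, A Schwarz inequality for positive linear maps on C\*-algebras, *Illinois J. Math.* 18 (1974), 565–574.

[DS] I. Devetak and P. Shor, The capacity of a quantum channel for simultaneous transmission of classical and quantum information, *Comm. Math. Phys.* 256 (2005), 287–303.

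[Fr] P. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, *Quantum* 7 (2023), 1102.

[Ha] P. Halmos, Two subspaces, *Trans. Amer. Math. Soc.* 144 (1969), 381–389.

[HM] T. Heinosaari and T. Miyadera, Incompatibility of quantum channels, *J. Phys. A* 50 (2017), 135302.

[Je] A. Jenčová, Recoverability of quantum channels via hypothesis testing, *Lett. Math. Phys.* 114 (2024), 31.

[Ka] R. Kadison, A generalized Schwarz inequality and algebraic invariants for operator algebras, *Ann. of Math.* 56 (1952), 494–503.

[KM] G. Koshevoy and K. Mosler, Lift zonoids, random convex hulls and the variability of random vectors, *Bernoulli* 4 (1998), 377–399.

[LW] L. van Luijk and H. Wilming, Sufficiency and positive maps, preprint, 2026.

[Mo] L. Molnár, Characterizations of the automorphisms of Hilbert space effect algebras, *Comm. Math. Phys.* 223 (2001), 437–450.

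[Pe] D. Petz, Monotonicity of quantum relative entropy revisited, *Rev. Math. Phys.* 15 (2003), 79–91.

[Se] P. Šemrl, Order automorphisms of effect algebras, arXiv:2602.20888.

[Sh] B. Shiffman, Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball, *Enseign. Math.* 41 (1995), 201–215.

[St] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965), 423–439.
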